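# Exact Minimax Conditioning of the Minima Reached by Small-Step Gradient Descent on Imbalanced Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of gradient descent (GD) for two-layer linear networks with general initialization keep the imbalance between the layers nearly constant. The resulting rates never improve on linear regression, which is governed by the condition number $\kappa$ of the data. We determine exactly how far the local rate can be improved in the small-step limit. Consider the squared loss with $N$ samples, $n$ inputs and $m$ outputs, where $N,n\ge2$, full-rank data of condition number at most $\kappa$, and bounded labels. Over all random, data-independent initializations with a positive imbalance gap, the infimum of the Hessian condition numbers that can be guaranteed at the limit, with probability arbitrarily close to one, is $\kappa^{1-1/n}$ if $N\ge n$ and $m\ge n-1$. In every other case it is $\kappa$. In the first case it drops to $1$ if the eigenvalues of the input covariance are known, although its eigenvectors are not. The reason is that gradient flow can sort these eigenvectors among the hidden neurons, which turns an ill-conditioned imbalance into a preconditioner. The construction needs very large initial weights, and we do not bound the time that passes before the local rate applies.

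## 1 INTRODUCTION

Writing a linear predictor as a product $W_1W_2$ leaves the model class unchanged, but it multiplies the gradient by a weight-dependent operator $\tau$. This operator could conceivably compensate for badly conditioned data. Existing guarantees treat it only as a cost. In particular, [Xu et al., 2023, Proposition 3.1] show that their rate bound is never below $1-1/\kappa$, and they leave its tightness open. We ask whether this barrier belongs to the dynamics or to the analysis.

Table 1: The quantity that plays the role of $\kappa$ in the local rate. Here $\alpha_0,\beta_0$ are lower and upper bounds on the spectrum of $\tau$.

| | effective condition number | type of result |
|---|---|---|
| [Xu et al., 2023] | of order $\kappa(\beta_0/\alpha_0)^2$ | upper bound |
| [Xu et al., 2025] | of order $\kappa\operatorname{cond}(\tau)$ | upper bound |
| This work, $N\ge n$ and $m\ge n-1$ | $\kappa^{1-1/n}$, or $1$ with known spectrum | **exact minimax value** |
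| This work, other shapes | $\kappa$ | **exact minimax value** |

**Prior work** Gradient flow (GF) conserves the imbalance $W_1^\top W_1-W_2W_2^\top$ [Arora et al., 2018, Du et al., 2018], and a gap in its spectrum implies exponential convergence [Min et al., 2022]. [Xu et al., 2023] carry this argument over to GD by bounding the drift of the imbalance. [Xu et al., 2025] remove one factor of $\operatorname{cond}(\tau)$, and [Zhang and Peyré, 2026] cover smooth Polyak–Łojasiewicz losses. These works bound the spectra of $\tau$ and of the data separately, so they cannot detect cancellation between the two.

Other work considers the two together. [Arora et al., 2018] interpret depth as preconditioning and illustrate acceleration for $\ell_p$ losses with $p>2$. [Marion and Chizat, 2024, Fang et al., 2026] study the largest Hessian eigenvalue at the flattest minima and at nearly balanced ones. We instead need both ends of the spectrum, at a minimum reached without knowledge of the data. Flows that compute and sort eigenvectors are classical [Oja, 1982, Brockett, 1991]. Our construction borrows the idea of power iteration with deflation, and shows that ordinary training can carry it out.

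**Paper contributions** We study the Hessian at the minimum selected by GD as the step size tends to zero, for data-independent initializations with a positive imbalance gap.

- We compute the minimax condition number for all $N,n\ge2$ and $m\ge1$ (Theorem 3.1).
- For $N\ge n$ and $m\ge n-1$, we construct a large random initialization from which GF sorts the eigenvectors of the input covariance (Theorem 3.2). After a small-step phase, GD with a suitable constant step then beats $1-1/\kappa$, with arbitrarily small drift of the imbalance (Corollary 3.1).
- We prove matching lower bounds at every width (Theorem 3.3). With few outputs they rest on a monotonicity law for the features that the output layer does not use.
- We show that randomness is necessary. For $N\ge n$, each fixed initialization attains $\kappa\operatorname{cond}(\tau)$ on some data set (Proposition 3.1).

**Notation** The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. We set $\lambda_i^+=\max(\lambda_i,0)$, and $\lambda_i^+=0$ if $i$ exceeds the size of the matrix. We write $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

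## 2 FROM GRADIENT FLOW TO THE LOCAL RATE OF GRADIENT DESCENT

In this section we define the condition number that we study and relate it to GD. Let
$$L=\tfrac12\|E\|_F^2,\qquad E=Y-XW_1W_2,$$
where $X\in\mathbb R^{N\times n}$, $W_1\in\mathbb R^{n\times h}$ and $W_2\in\mathbb R^{h\times m}$. We take $2\le N\le n$, since a full-rank problem with $N>n$ reduces to $N=n$ by a QR factorization of $X$. The data class is
$$\mathcal D_\kappa=\{(X,Y):\ I\preceq XX^\top\preceq\kappa I,\ \|Y\|_F\le1\}.$$

Put $H=X^\top X$, $P=W_1W_1^\top$ and $Q=W_2^\top W_2$. GF is the equation
$$\dot Z=GZ,\qquad Z=\begin{pmatrix}W_1\\W_2^\top\end{pmatrix},\qquad G=\begin{pmatrix}0&X^\top E\\E^\top X&0\end{pmatrix},\tag{1}$$
and GD is its Euler discretization. With $\tau(M)=PM+MQ$, the residual obeys $\dot E=-\mathcal K(E)$, where
$$\mathcal K(E)=X\tau(X^\top E)=XPX^\top E+XX^\top EQ.\tag{2}$$
At a global minimum, the nonzero eigenvalues of the Hessian of $L$ are those of $\mathcal K$.

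**Admissible initializations** For the conserved imbalance $D=W_1^\top W_1-W_2W_2^\top$, let
$$\underline\Delta=\lambda_n^+(D)+\lambda_m^+(-D),\qquad \overline\Delta=\lambda_1^+(D)+\lambda_1^+(-D).$$
An initialization is *admissible* if its imbalance gap $\underline\Delta$ is positive. This is the same as requiring the hypothesis $\alpha_0>0$ of [Xu et al., 2023] on all of $\mathcal D_\kappa$, because $\alpha_0\ge\underline\Delta$ with equality at $Y=0$.

**Lemma 2.1.** *Let $Z(0)$ be admissible and $XX^\top\succeq I$.*

*(a) GF converges to a global minimum $Z_\infty$, which depends continuously on $(Z(0),X,Y)$. The extreme eigenvalues $k_{\min},k_{\max}$ of $\mathcal K$ at $Z_\infty$ are positive.*

*(b) Let $\bar\eta=2/(k_{\min}+k_{\max})$, let $0<\gamma<k_{\min}$, and let $\mathcal U$ be a neighborhood of $Z_\infty$. There are $t_0,\eta_0>0$ with the following property. Suppose GD uses a step $\eta\le\eta_0$ for $\lceil t_0/\eta\rceil$ iterations and arbitrary steps $\eta_t\in(0,\bar\eta]$ afterwards. Then throughout the second phase*
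$$Z(t)\in\mathcal U,\qquad L(t+1)\le(1-\gamma\eta_t)^2L(t).$$

The proof is standard and appears in Appendix A. Our object of study is
$$\chi(Z(0);X,Y)=k_{\max}/k_{\min}.$$
By part (b), GD with a small constant step ends near $Z_\infty$, and switching to the step $\bar\eta$ gives a rate arbitrarily close to $\big(\frac{\chi-1}{\chi+1}\big)^2$. No single step size does better in all residual directions, since $\|I-\eta\mathcal K\|\ge\frac{\chi-1}{\chi+1}$ at $Z_\infty$ for every $\eta$. Thus $\chi$ plays the role that $\kappa$ plays in linear regression.

**Definition 2.1.** For a class $\mathcal D$ of data sets, $\chi^*(\mathcal D)$ is the infimum of the numbers $\bar\chi$ with the following property. For each $\delta>0$ there are a width $h$ and a distribution over admissible initializations such that
$$\Pr[\chi(Z(0);X,Y)\le\bar\chi]\ge1-\delta\qquad\text{for every }(X,Y)\in\mathcal D.$$

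The distribution may depend on the class but not on the data set. Otherwise one could start from a large multiple of $H^{-1/2}$.

## 3 MINIMAX CONDITIONING OF TWO-LAYER LINEAR NETWORKS

We explain the obstacles and our strategy in §3.1. We state the matching bounds in §3.2, and treat partially known spectra in §3.3.

### 3.1 Challenges in Improving the Rate

Let $N=n$ and $Y=0$, and let $s_1\le\dots\le s_n$ be the eigenvalues of $H$. Suppose that $h=n$ and $D=\operatorname{diag}(d_1,\dots,d_n)\succ0$. At the limit $W_2=0$ and $W_1^\top W_1=D$, so the spectrum of $P$ is fixed in advance. Training determines only its eigenvectors. These help when the large eigenvalues of $P$ lie along the directions in which $H$ is small, and the initialization does not know those directions.

**Step 1. Sorting the eigenvectors:** Give one hidden neuron very large incoming and outgoing weights, with squared norms differing by $d_1$. After a change of time, its incoming weights approximately solve $u'=-Hu$, so they turn toward the direction of least variance. The other neurons are carried almost isometrically into the orthogonal complement, where the argument repeats at a smaller scale. Neuron $i$ ends along an approximate eigenvector for $s_i$, and the eigenvalues of $\mathcal K$ are close to $d_is_i$.

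**Step 2. Choosing the imbalance:** A steeply decreasing sequence $d_i$ is harmful when $H=I$. A flat one does not help when the spectrum of $H$ has a jump. The best compromise is $d_i=\kappa^{-i/n}$.

**Step 3. Excluding other mechanisms:** The construction spends one output on each of $n-1$ directions. The conservation law does not show that this is necessary. For that we prove that a hidden direction ignored by the output layer performs power iteration on the feature Gram matrix, so its curvature never decreases.

### 3.2 Matching Upper and Lower Bounds

**Theorem 3.1** (Minimax condition number)**.** *For $2\le N\le n$, $m\ge1$ and $\kappa\ge1$,*
$$\chi^*(\mathcal D_\kappa)=\begin{cases}\kappa^{1-1/n}&\text{if }N=n\text{ and }m\ge n-1,\\ \kappa&\text{otherwise.}\end{cases}$$

For example, two inputs and one output give $\sqrt\kappa$, whereas three inputs and one output give $\kappa$. The upper bound in the first case comes from the following construction.

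**Theorem 3.2** (Gradient flow sorts the eigenvectors)**.** *Let $N=h=n$ and $m\ge n-1$. Fix $\kappa\ge1$ and $d_1,\dots,d_n,\epsilon,\delta>0$. There are $r_1,\dots,r_{n-1}>0$ for which the following holds. Set $r_n=0$, draw a uniformly random orthogonal matrix $O$, and let*
$$W_1(0)=O\operatorname{diag}\Big(\sqrt{d_i+r_i^2}\Big),\qquad W_2(0)[i,i]=r_i\quad(i<n),\tag{3}$$
*with all other entries of $W_2(0)$ zero. Then for $Y=0$ and every $X$ with $I\preceq H\preceq\kappa I$, with probability at least $1-\delta$,*
$$\big\|W_1(\infty)^\top HW_1(\infty)-\operatorname{diag}(d_1s_1,\dots,d_ns_n)\big\|\le\epsilon.\tag{4}$$

No gaps between the $s_i$ are needed. Nonzero labels are handled by scaling up (3).

For the lower bounds, say that a list of data sets *forces* $\bar\chi$ if every admissible initialization, of any width, has $\chi\ge\bar\chi$ on at least one of them. If the list has $M$ members, then every random initialization has $\chi\ge\bar\chi$ with probability at least $1/M$ on some member. Hence $\chi^*\ge\bar\chi$ for every class containing the list.

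**Theorem 3.3** (Lower bounds)**.** *Let $\epsilon\in(0,1)$. The class $\mathcal D_\kappa$ contains the following lists, all with $Y=0$.*

- *(a) If $N=n$, a list of $n$ data sets that forces $\kappa^{1-1/n}$.*
- *(b) If $N=n\ge m+2$, a finite list that forces $(1-\epsilon)\kappa$, and a list of $n$ data sets that forces $\kappa/n$. In both, every $H$ has spectrum $(1,\dots,1,\kappa)$.*
- *(c) If $N=n\ge2m+2$, a list of two data sets with the same spectrum that forces $\kappa$.*
- *(d) If $2\le N<n$, a finite list that forces $(1-\epsilon)\kappa$.*

For each initialization, continuity extends these bounds to all sufficiently small labels, with an arbitrarily small loss. Part (a) also holds within a factor $3$ at the limit of GD for every step size allowed by [Xu et al., 2023, Theorem 3.1]; see Remark C.1.

The random rotation in (3) cannot be replaced by any fixed choice.

**Proposition 3.1.** *Let $N=n\ge2$. For every admissible initialization there is a unit vector $u$ such that the data $X=(I+(\kappa-1)uu^\top)^{1/2}$, $Y=0$ give*
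$$\chi=\kappa\,\overline\Delta/\underline\Delta=\kappa\operatorname{cond}(\tau),$$
*where $\tau$ is evaluated at $Z_\infty$.*

Theorem 3.2 is proved in Appendix B, Theorem 3.3 and Proposition 3.1 in Appendix C, and Theorem 3.1 in Appendix D.

**Detailed comparison with the state of the art** Equation (2) gives $\chi\le\kappa\operatorname{cond}(\tau)$, which corresponds to the local rate of [Xu et al., 2025]. Proposition 3.1 shows that this estimate is exact for every initialization if the data are chosen afterwards. If the data are fixed first, it can point in the wrong direction. For $d_i=\kappa^{-i/n}$ and $Y=0$, the worst case of the estimate over $\mathcal D_\kappa$ is $\kappa^{2-1/n}$, while $\chi$ is at most about $\kappa^{1-1/n}$ with high probability. The ill-conditioning of $\tau$, which the earlier bounds penalize, is the source of the gain.

### 3.3 Using Knowledge of the Spectrum

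Let $N=n$, and let $\mathcal S$ be a nonempty set of non-decreasing vectors in $[1,\kappa]^n$. Let $\mathcal D_{\mathcal S}\subseteq\mathcal D_\kappa$ consist of the data sets for which the spectrum of $H$ lies in $\mathcal S$. The eigenvectors are arbitrary.

**Theorem 3.4** (Arbitrary spectral information)**.** *If $N=n$ and $m\ge n-1$, then*
$$\chi^*(\mathcal D_{\mathcal S})=\inf_{d\in(0,\infty)^n}\ \sup_{s\in\mathcal S}\ \max_{i,j}\frac{d_is_i}{d_js_j}.\tag{5}$$

**Corollary 3.1** (Rate of gradient descent)**.** *In the setting of Theorem 3.4, let $\bar\chi>\chi^*(\mathcal D_{\mathcal S})$ and $\delta>0$. There is a random initialization such that, for each data set in $\mathcal D_{\mathcal S}$, the following holds with probability at least $1-\delta$. After a finite phase with a sufficiently small step, GD with a constant, data-dependent step satisfies*
$$L(t+1)\le\Big(\frac{\bar\chi-1}{\bar\chi+1}\Big)^2L(t).$$
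*The first phase can be chosen so that $\sup_t\|D(t)-D(0)\|$ is arbitrarily small.*

Both are proved in Appendix D.

**Comparison with the non-overparametrized regime** Suppose the spectrum is known within a factor $C$, so that $\bar s_i\le s_i\le C\bar s_i$ for a given profile such as a power law. Taking $d_i=1/\bar s_i$ in (5) gives $\chi^*\le C$, whatever $n$ and $\kappa$ are. For an exactly known spectrum, the rate in Corollary 3.1 can be arbitrarily close to zero. In linear regression with condition number $\kappa$, the best constant-step rate remains $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ even when the spectrum is known. By Theorem 3.3(b), there is a known spectrum for which networks with $m\le n-2$ do no better than that.

## 4 CONCLUSIONS

We found the exact minimax conditioning of the minima that small-step GD reaches from admissible, data-independent initializations. The barrier $\kappa$ is real unless the inputs have full column rank and there are at least $n-1$ outputs. In that case it improves to $\kappa^{1-1/n}$, and approximate knowledge of the spectrum removes the dependence on $\kappa$.

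These results concern local rates. The scales $r_i$ come from a compactness argument and the small-step phase may be very long, so we claim no improvement in the total iteration count at moderate accuracy. The lower bounds do not address steps that substantially change the imbalance, or oscillating step size schedules. It remains open how much sorting is possible at moderate initial scales.

## A PROOF OF LEMMA 2.1

*Proof.* (a) We follow the argument of [Min et al., 2022]. Since $W_1^\top W_1\succeq D$ and $W_2W_2^\top\succeq-D$, we have $\lambda_n(P)+\lambda_m(Q)\ge\underline\Delta$. Hence $\mathcal K\succeq\underline\Delta I$ along the flow. Also $\|\dot Z\|_F^2=\langle E,\mathcal K(E)\rangle$. So, while $E\ne0$,
$$-\frac d{dt}\|E\|_F=\frac{\|\dot Z\|_F^2}{\|E\|_F}\ge\sqrt{\underline\Delta}\,\|\dot Z\|_F\ge\underline\Delta\|E\|_F.$$
The trajectory therefore has finite length and converges to a zero of $E$, with
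$$\|Z(t)-Z_\infty\|_F\le\underline\Delta^{-1/2}e^{-\underline\Delta t}\|E(0)\|_F.$$
This bound is locally uniform in $(Z(0),X,Y)$, and each $Z(t)$ is continuous in these arguments. Thus $Z_\infty$ is continuous.

(b) One GD step gives
$$E^+=E-\eta\mathcal K(E)-\eta^2XX^\top E(W_1W_2)^\top X^\top E.$$
At $Z_\infty$ we have $E=0$, and $\|I-\eta\mathcal K\|=1-\eta k_{\min}$ for $0<\eta\le\bar\eta$. So on a small ball around $Z_\infty$ inside $\mathcal U$, for all such $\eta$ and some constant $C$,
$$\|E^+\|_F\le(1-\gamma\eta)\|E\|_F,\qquad \|Z^+-Z\|_F\le C\eta\|E\|_F\le\frac C\gamma\big(\|E\|_F-\|E^+\|_F\big).$$
The last bound telescopes. Hence iterates that start in a sufficiently small inner ball never leave the outer one. Choose $t_0$ so that GF lies in the interior of the inner ball at time $t_0$. Convergence of Euler's method on bounded time intervals then provides $\eta_0$. □

## B PROOF OF THEOREM 3.2

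The initialization (3) has imbalance $D=\operatorname{diag}(d_i)$. For $Y=0$, the matrix $U=W_1$ therefore solves
$$\dot U=-HU(U^\top U-D).\tag{6}$$
Throughout, $I\preceq H\preceq\kappa I$, $\underline d=\min_id_i$ and $D'=\operatorname{diag}(d_2,\dots,d_n)$. We also use (6) for $n\times(n-1)$ matrices, with $D'$ in place of $D$. We begin with two **preliminary lemmas**.

**Lemma B.1.** *On the set of initial values with $U^\top U\succeq D-\frac12\underline dI$, the limit*
$$\mathcal B_D(U,H)=\lim_{t\to\infty}U(t)^\top HU(t)$$
*exists and is uniformly continuous in $(U,H)$ on bounded subsets. The same holds for $D'$. Suppose moreover that $a$ is a unit vector, $Ha=\phi a$, $F^\top a=0$, $\rho^2\ge d_1$, and $F$ is in the domain of $\mathcal B_{D'}$. Then*
$$\mathcal B_D([\rho a,F],H)=\operatorname{diag}\big(\phi d_1,\ \mathcal B_{D'}(F,H)\big).\tag{7}$$

*Proof.* Let $\Gamma=U^\top U-D$ and $B=U^\top HU$. Then $\dot\Gamma=-B\Gamma-\Gamma B$, so $\Gamma(t)=\Psi\Gamma(0)\Psi^\top$, where $\dot\Psi=-B\Psi$ and $\Psi(0)=I$. As $B\succeq0$, we have $\|\Psi\|\le1$. Thus $U$ stays bounded and $\Gamma\succeq-\frac12\underline dI$ for all time.

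It follows that $B\succeq U^\top U\succeq\frac12\underline dI$, and so $\|\Gamma(t)\|\le e^{-\underline dt}\|\Gamma(0)\|$. Hence $U(t)$ converges uniformly on bounded subsets of the domain. The limit is continuous, and the domain is closed, which gives uniform continuity on bounded subsets.

In the last statement, (6) splits into one equation on the line through $a$ and one on $a^\perp$. The first has $\rho^2\to d_1$. □

For a unit vector $a$, define
$$\Pi_a=I-aa^\top,\quad\phi(a)=a^\top Ha,\quad w(a)=\Pi_aHa,\quad H^a=\phi(a)aa^\top+\Pi_aH\Pi_a.$$
Then $I\preceq H^a\preceq\kappa I$, and
$$\|H-H^a\|^2=|w(a)|^2\le|(H-s_1I)a|^2\le\kappa(\phi(a)-s_1).\tag{8}$$
Let $v_1$ be a unit eigenvector of $H$ for $s_1$. The next lemma follows the largest neuron until it reaches a fixed size.

**Lemma B.2.** *Fix a positive diagonal matrix $\Lambda$ with $\Lambda^2\succeq D'$. There are $C,\xi_0>0$, depending only on $\kappa,D,\Lambda$, such that for all $\xi\in(0,\xi_0]$ and $\theta,c>0$, every sufficiently large $R$ has the following property.*

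*For every $H$ and every unit vector $a_0$ with $|a_0^\top v_1|\ge c$, there are a unit vector $\bar a$ with $\phi(\bar a)\le s_1+\theta$ and a linear isometry $T:a_0^\perp\to\bar a^\perp$. For every $V_0$ with $V_0^\top a_0=0$ and $V_0^\top V_0=\Lambda^2$, the solution of (6) from $[Ra_0,V_0]$ passes through a point $[\rho a,V]$, with $|a|=1$, such that*
$$d_1\le\rho^2\le4/\xi,\qquad|a-\bar a|+\|\Pi_aV-TV_0\|\le C\xi,\tag{9}$$
$$\phi(a)-s_1\le\theta,\qquad|V^\top a|\le\theta.\tag{10}$$

It will matter that $\bar a$ and $T$ do not depend on $V_0$, and that $\theta$ may be chosen after $\xi$.

*Proof.* Below, $C$ and $C_1$ depend only on $\kappa,D,\Lambda$. Take $R^2\ge\max(d_1,1/\xi)$. Write $U=[u,V]$, $a=u/|u|$ and $\nu=|u|^{-2}$. Since $\Gamma(0)\succeq0$, we have $\Gamma(t)\succeq0$ and $|u|^2\ge d_1$. We may therefore take $\int|u|^2dt$ as the new time, which we again call $t$. Equation (6) becomes
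$$u'=-Hu+\nu H(d_1u-VV^\top u),\qquad V'=-Haa^\top V-\nu HV(V^\top V-D').\tag{11}$$

First, **we compare with a linear system**. Let
$$\bar u(t)=Re^{-Ht}a_0,\qquad\bar a(t)=\bar u/|\bar u|,\qquad\bar V'=-H\bar a\bar a^\top\bar V,\quad\bar V(0)=V_0.$$
The paths $\bar a(t)$ and $\bar V(t)$ do not depend on $R$. Define $t_1$ by $|\bar u(t_1)|^2=1/\xi$. Then $t_1\ge\kappa^{-1}\log(R\sqrt\xi)$.

A solution of $x'=-H\bar a\bar a^\top x$ satisfies $(x^\top H^{-1}x)'=-2(\bar a^\top x)^2\le0$. So the propagator of this equation has norm at most $\sqrt\kappa$, and $\|\bar V\|\le C$. Also $|\bar u(t')|\ge e^{t-t'}|\bar u(t)|$ for $t'\le t$, which gives
$$\int_0^t|\bar u(t')|^{-p}\,dt'\le|\bar u(t)|^{-p}\qquad(p=1,2).$$

Suppose that $|u-\bar u|\le|\bar u|/2$ and $\|V-\bar V\|\le1$ up to a time $t\le t_1$. The second term of $u'$ in (11) has norm at most $C/|\bar u|$. Variation of constants gives $|u-\bar u|\le C/|\bar u|$, and hence $|a-\bar a|\le C|\bar u|^{-2}$. Then $V'$ differs from $-H\bar a\bar a^\top V$ by at most $C|\bar u|^{-2}$. Applying variation of constants again,
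$$\frac{|u-\bar u|}{|\bar u|}+|a-\bar a|+\|V-\bar V\|\le C|\bar u(t)|^{-2}\le C\xi.\tag{12}$$
For small $\xi_0$ this is strictly stronger than what we supposed. By continuity, (12) holds on all of $[0,t_1]$. On this interval $\|V\|\le C$ and $\nu\le4\xi$.

Next, **we construct the isometry**. Write $\bar\phi=\phi(\bar a)$, $\bar w=w(\bar a)$, $\bar b=\bar V^\top\bar a$ and $\bar F=\Pi_{\bar a}\bar V=\bar V-\bar a\bar b^\top$. Differentiating and using $H\bar a=\bar\phi\bar a+\bar w$, we get
$$\bar a'=-\bar w,\qquad\bar b'=-\bar\phi\,\bar b-\bar F^\top\bar w,\qquad\bar F'=\bar a\bar w^\top\bar F.\tag{13}$$
Since $\bar F^\top\bar a=0$, the matrix $\bar F^\top\bar F$ is constant. The last equation is linear, and its coefficients do not involve $V_0$. Thus $\bar F(t_1)=TV_0$ for an isometry $T:a_0^\perp\to\bar a(t_1)^\perp$ that does not depend on $V_0$. Taking $\bar a=\bar a(t_1)$ in the statement, (12) gives (9) at time $t_1$.

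Finally, **we prove (10)**. Let $b=V^\top a$, $\phi=\phi(a)$ and $w=w(a)$. From (11),
$$a'=-(1-\nu d_1)w-\nu\Pi_aHVb,$$
$$b'=-\phi b-\nu(V^\top V-D')(\phi b+V^\top w)+V^\top a'.$$
We have $\phi'=2w^\top a'$ and $\phi\ge1$. For small $\xi_0$, Young's inequality gives
$$\phi'\le-|w|^2+C\nu^2|b|^2,\qquad(|b|^2)'\le-|b|^2+C_1|w|^2.$$
After decreasing $\xi_0$ so that $C\nu^2\le1/C_1$, the function
$$\psi=\phi-s_1+|b|^2/C_1$$
is non-increasing on $[0,t_1]$. It suffices to make $\psi$ small at one time in this interval.

Expanding $a_0$ in an orthonormal eigenbasis $v_1,\dots,v_n$ of $H$ gives
$$\bar\phi(t)-s_1\le c^{-2}\sum_i(s_i-s_1)e^{-2(s_i-s_1)t}(a_0^\top v_i)^2\le\frac1{c^2t}.\tag{14}$$
By (8), $\bar w(t)\to0$. By (13) and $\bar\phi\ge1$, also $\bar b(t)\to0$. Both limits are uniform in $H,a_0,V_0$.

Given $\theta'>0$, we can therefore fix $t_0$, independently of $H,a_0,V_0,R$, such that $\bar\phi-s_1+|\bar b|^2/C_1\le\theta'$ at $t_0$. For large $R$ we have $t_1\ge t_0$. Since $|\bar u(t_0)|\ge Re^{-\kappa t_0}$, (12) gives $\psi(t_0)\le2\theta'$ for large $R$. Hence $\psi(t_1)\le2\theta'$, which implies (10) for small $\theta'$. Lastly, (14) gives $\bar\phi(t_1)\le s_1+\theta$ for large $R$. □

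*Proof of Theorem 3.2.* We prove (4) for equation (6) by induction on $n$. For $n=1$, the solution $U=\pm\sqrt{d_1}$ is stationary and (4) is exact.

For $n\ge2$, apply the induction hypothesis to $d_2,\dots,d_n$ with accuracy $\epsilon/4$ and failure probability $\delta/2$. This fixes $r_2,\dots,r_n$ and $\Lambda=\operatorname{diag}(\sqrt{d_i+r_i^2})_{i\ge2}$. Write $O=[a_0,O']$, so that $U(0)=[Ra_0,V_0]$ with $V_0=O'\Lambda$ and $R^2=d_1+r_1^2$. Choose $c=c(n,\delta)>0$ with $\Pr[|a_0^\top v_1|<c]\le\delta/2$. We choose the other parameters of Lemma B.2 in the following order, uniformly in $H$.

1. By (9) and Lemma B.1, choose $\xi$ so small that $\Pi_aV$ lies in the domain of $\mathcal B_{D'}$ and
$$\|\mathcal B_{D'}(\Pi_aV,H^a)-\mathcal B_{D'}(TV_0,H^{\bar a})\|\le\epsilon/4.\tag{15}$$
2. With $\xi$ fixed, the points $[\rho a,V]$ lie in a bounded set for $\theta\le1$. By (8), (10) and Lemma B.1, choose $\theta\le1$ so small that $\theta\max_id_i\le\epsilon/4$ and
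$$\|\mathcal B_D([\rho a,V],H)-\mathcal B_D([\rho a,\Pi_aV],H^a)\|\le\epsilon/4.\tag{16}$$
3. Choose $R>\sqrt{d_1}$ as in Lemma B.2. This fixes $r_1$.

Condition on $a_0$ with $|a_0^\top v_1|\ge c$. Then $\bar a$ and $T$ are fixed, and $TO'$ is a uniformly random orthonormal basis of $\bar a^\perp$. Let $s_2'\le\dots\le s_n'$ be the eigenvalues of $H^{\bar a}$ on $\bar a^\perp$. Cauchy interlacing gives $1\le s_i'\le s_i$. Comparing traces gives
$$\sum_{i\ge2}(s_i-s_i')=\phi(\bar a)-s_1\le\theta.$$
The induction hypothesis, applied in $\bar a^\perp$, now shows that with conditional probability at least $1-\delta/2$,
$$\|\mathcal B_{D'}(TV_0,H^{\bar a})-\operatorname{diag}(d_is_i)_{i\ge2}\|\le\epsilon/2.\tag{17}$$
By (7), (10), (15) and (17), the matrix $\mathcal B_D([\rho a,\Pi_aV],H^a)$ is within $3\epsilon/4$ of $\operatorname{diag}(d_is_i)$. Since $\mathcal B_D$ is constant along trajectories, (16) yields (4). The total failure probability is at most $\delta$. □

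## C PROOF OF PROPOSITION 3.1 AND THEOREM 3.3

In this appendix $Y=0$, and $N=n$ except in part (d). When we specify $H$, we take $X=H^{1/2}$. Put
$$q=\lambda_m^+(-D),\qquad\omega_i=\lambda_i^+(D)+q,\qquad H_u=I+(\kappa-1)uu^\top.$$
Thus $\omega_1\ge\dots\ge\omega_n=\underline\Delta$. We need three **preliminary lemmas**.

**Lemma C.1.** *At a global minimum with admissible imbalance $D$, the matrices $W_1^\top W_1$ and $W_2W_2^\top$ are the positive and negative parts of $D$. In particular, $\lambda_i(P)=\lambda_i^+(D)$, $\lambda_j(Q)=\lambda_j^+(-D)$ and $\operatorname{cond}(\tau)=\overline\Delta/\underline\Delta$. Moreover,*
$$\lambda_{\min}(\mathcal K)\le\omega_is_i\le\lambda_{\max}(\mathcal K)\qquad(i=1,\dots,n).\tag{18}$$

*Proof.* Since $X$ is invertible, $W_1W_2=0$. The two positive semidefinite matrices therefore have orthogonal ranges and difference $D$, which proves the first claims.

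Diagonalizing $Q$ in (2) shows that the spectrum of $\mathcal K$ is the union of the spectra of the matrices $X(P+\lambda_j(Q)I)X^\top$. For $j=m$, the substitution $z=X^\top y$ turns the Rayleigh quotient into
$$\frac{z^\top(P+qI)z}{z^\top H^{-1}z}.$$
By a dimension count, the span of the top $i$ eigenvectors of $P$ meets the span of the eigenvectors for $s_i,\dots,s_n$ in a nonzero vector. There the quotient is at least $\omega_is_i$. Likewise, the span of the bottom $n-i+1$ eigenvectors of $P$ meets the span for $s_1,\dots,s_i$, and there the quotient is at most $\omega_is_i$. □

Let $\Sigma=ZZ^\top$ and $J=\operatorname{diag}(I_n,-I_m)$. By (1),
$$\dot\Sigma=G\Sigma+\Sigma G,\qquad GJ+JG=0,\tag{19}$$
and $G$ depends only on the off-diagonal block of $\Sigma$. The nonzero eigenvalues of $D=Z^\top JZ$ are those of $J\Sigma$. So both admissibility and $\chi$ depend on the initialization only through $\Sigma(0)$. The next lemma uses the pencil $\Sigma+qJ$, which also underlies the bounds of [Zhang and Peyré, 2026].

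**Lemma C.2.** *For every admissible initialization there is another one with $q=0$, with the same numbers $\omega_i$, and with the same $\chi$ for every $X$.*

*Proof.* By (19), $\Sigma(t)+qJ=\Phi(t)(\Sigma(0)+qJ)\Phi(t)^\top$, where $\dot\Phi=G\Phi$ and $\Phi(0)=I$. Since $G$ decays exponentially, $\Phi$ has an invertible limit. By Lemma C.1, the left side tends to $\operatorname{diag}(P+qI,Q-qI)\succeq0$. Hence $\Sigma(0)+qJ=\hat Z\hat Z^\top$ for some $\hat Z$, which can be chosen independently of $X$.

By uniqueness of solutions of (19), the flow from $\hat Z$ has Gram matrix $\Sigma(t)+qJ$. This shift cancels in (2), so $\chi$ is unchanged. It adds $q$ to each eigenvalue of $J\Sigma$. The shifted eigenvalues are $\omega_1,\dots,\omega_n$ and $m$ nonpositive numbers, one of which is zero. So $\hat Z$ is admissible and has the stated properties. □

**Lemma C.3** (Unused features keep their curvature)**.** *If $|b_0|=1$ and $W_2(0)^\top b_0=0$, then $\|XW_1(t)\|\ge|XW_1(0)b_0|$ for all $t\ge0$. For an admissible initialization, it follows that $k_{\max}\ge|XW_1(0)b_0|^2$.*

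*Proof.* Let $A=XW_1$ and $B=A^\top A$. Then $\dot A=-XX^\top AW_2W_2^\top$ and $\dot W_2=-BW_2$. Let $b$ solve $\dot b=Bb$ with $b(0)=b_0$. The vector $W_2^\top b$ has zero derivative, so it stays zero. Consequently $\dot Ab=0$, and by Cauchy–Schwarz
$$\frac d{dt}\frac{|Ab|^2}{|b|^2}=2\,\frac{|Bb|^2|b|^2-(b^\top Bb)^2}{|b|^4}\ge0.$$
The last claim holds because $\lambda_{\max}(\mathcal K)\ge\|XW_1\|^2$. □

*Proof of Proposition 3.1.* We find a unit vector $u$ that is a top eigenvector of the limit $P$ for the data $H_u$. If $\lambda_1^+(D)=0$, then $P=0$ at the limit and any $u$ will do.

Otherwise, let $b$ be a unit top eigenvector of $D$. For $|u|\le1$, run GF on $H_u$ and set
$$f(u)=W_1(\infty)b/\sqrt{\lambda_1(D)}.$$
By Lemma C.1, $f(u)$ is a unit top eigenvector of $P$. By Lemma 2.1, $f$ is a continuous map from the closed unit ball to itself. Brouwer's theorem gives a fixed point $u$, which is necessarily a unit vector.

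For this $u$, the matrices $P$ and $H_u$ commute. The eigenvalues of $\mathcal K$ are then $\kappa(\lambda_1(P)+\lambda_j(Q))$ and $\lambda_i(P)+\lambda_j(Q)$ for $i\ge2$. The largest is $\kappa\overline\Delta$ and the smallest is $\underline\Delta$. □

*Proof of Theorem 3.3.* **Part (a).** Take $H=\operatorname{diag}(I_k,\kappa I_{n-k})$ for $k=1,\dots,n$, and let $\chi_k$ be the corresponding value of $\chi$. By (18),
$$\chi_k\ge\kappa\,\omega_{k+1}/\omega_k\quad(k<n),\qquad\chi_n\ge\omega_1/\omega_n.\tag{20}$$
The numbers $\omega_i$ do not depend on the data. Multiplying gives $\prod_k\chi_k\ge\kappa^{n-1}$, so some $\chi_k$ is at least $\kappa^{1-1/n}$.

**Part (b).** By Lemma C.2, assume $q=0$. The span of the top $m+1$ eigenvectors of $D$ contains a unit vector $b_0$ with $W_2(0)^\top b_0=0$. Let $z=W_1(0)b_0$. Since $m+1\le n-1$,
$$|z|^2=b_0^\top Db_0\ge\omega_{m+1}\ge\omega_{n-1}.$$
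Take the data $H_u$ with $|u|=1$. Lemma C.3 gives $k_{\max}\ge z^\top H_uz\ge\kappa(u^\top z)^2$, and (18) gives $k_{\min}\le\omega_{n-1}$. Therefore
$$\chi\ge\kappa\,(u^\top z)^2/|z|^2.$$
Letting $u$ range over a sufficiently fine finite net of the sphere forces $(1-\epsilon)\kappa$. Letting it range over the coordinate vectors forces $\kappa/n$.

**Part (c).** Again assume $q=0$. Fix orthogonal subspaces $\mathcal V_1,\mathcal V_2\subset\mathbb R^n$ of dimension $m+1$. In the $j$-th data set, $H$ equals $\kappa I$ on $\mathcal V_j$ and $I$ on $\mathcal V_j^\perp$. Let $p_j>0$ be the minimum of $y^\top P(0)y$ over unit vectors $y\in\mathcal V_j$. By symmetry, suppose $p_1\ge p_2$, and use the first data set.

The matrix $XW_1(0)$ has at least $m+1$ squared singular values that are at least $\kappa p_1$. The corresponding right singular space contains a unit vector $b_0$ with $W_2(0)^\top b_0=0$. By Lemma C.3, $k_{\max}\ge\kappa p_1$.

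For $y\in\mathcal V_2$ we have $Xy=Hy=y$, and so
$$\frac d{dt}\,y^\top Py=-2|(W_1W_2)^\top y|^2\le0.$$
Because $q=0$, the spectrum of $\mathcal K$ at the limit contains that of $XPX^\top$. Hence $k_{\min}\le p_2$ and $\chi\ge\kappa$.

**Part (d).** Let $S\in\mathbb R^{n\times N}$ have orthonormal columns, and let $X=\tilde XS^\top$. As in [Xu et al., 2023, Appendix A], the pair $Z_S=(S^\top W_1,W_2)$ follows GF for the square data $\tilde X$, with the same operator $\mathcal K$.

Let $D_S$ be the imbalance of $Z_S$. The difference $D-D_S$ is positive semidefinite of rank at most $n-N$. Weyl's inequalities give $\lambda_N^+(D_S)\ge\lambda_n^+(D)$ and $\lambda_m^+(-D_S)\ge\lambda_m^+(-D)$. So $Z_S$ is admissible whenever $Z$ is.

Since $Y=0$, scaling $Z(0)$ does not change $\chi$. Since only $\Sigma(0)$ matters, we may take $h=n+m$. It therefore suffices to treat the admissible points of the compact sphere $\|Z\|_F=1$.

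Fix any point $Z$ of this sphere, admissible or not. There is an $S$ with $D_S\ne0$. If $W_1=0$, any $S$ works. Otherwise pick $b$ with $W_1b\ne0$. The number $b^\top D_Sb$ takes different values when the range of $S$ contains $W_1b$ and when it is orthogonal to $W_1b$. Both choices are possible because $N<n$. For an $S$ with $D_S\ne0$ we have $\overline\Delta(Z_S)>0$, and there are two cases.

- If $\underline\Delta(Z_S)>0$, Proposition 3.1 provides $\tilde X$ with $\chi\ge\kappa$ for $Z_S$. By Lemma 2.1 for the square problem, $\chi\ge(1-\epsilon)\kappa$ on this data set for all admissible $Z'$ near $Z$.
- If $\underline\Delta(Z_S)=0$, take $\tilde X=I$. By Lemma C.1, an admissible $Z'$ has $\chi=\overline\Delta(Z'_S)/\underline\Delta(Z'_S)$. This exceeds $\kappa$ when $Z'$ is near $Z$.

Finitely many of these neighborhoods cover the sphere. Their data sets form the required list. □

**Remark C.1.** Part (a) uses only the imbalance at the final point. Suppose an algorithm ends at a global minimum whose imbalance is within $\underline\Delta/4$ of $D(0)$ in spectral norm. Then each $\omega_i$ changes by at most $\omega_i/2$, and each bound in (20) loses at most a factor $3$. For $\eta\le\eta_{\max}$, [Xu et al., 2023, Theorem C.1 and equation 107] give $\|D(t)-D(0)\|_F\le(1-c_1)\alpha_0/4$ with $0<c_1<1$. Here $\alpha_0=\underline\Delta$, so this covers their whole range of step sizes.

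## D PROOF OF THEOREMS 3.1 AND 3.4 AND COROLLARY 3.1

First, **we reduce bounded labels to zero labels**. Rescaling the weights and the time in (1) gives
$$\chi(\sigma Z;X,Y)=\chi(Z;X,Y/\sigma^2).\tag{21}$$
Let $Z$ range over a compact set of admissible initializations. By Lemma 2.1 and the compactness of $\mathcal D_\kappa$, the right side tends to $\chi(Z;X,0)$ as $\sigma\to\infty$, uniformly in $Z$ and in $(X,Y)\in\mathcal D_\kappa$.

*Proof of Theorem 3.4.* For the upper bound, fix $d$ and use (3). This initialization is admissible and has compact support. For $Y=0$, Lemma C.1 gives $W_2(\infty)=0$, so $\mathcal K$ has the same eigenvalues as $W_1(\infty)^\top HW_1(\infty)$. By Theorem 3.2, for $\epsilon<\min_id_i$ and with probability at least $1-\delta$,
$$\chi\le\frac{\max_id_is_i+\epsilon}{\min_jd_js_j-\epsilon}.$$
Taking $\epsilon$ small, and then $\sigma$ large in (21), proves the upper bound.

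For the lower bound, choose for each pair $(i,j)$ a spectrum in $\mathcal S$ whose ratio $s_i/s_j$ is at least $1-\epsilon$ times its supremum over $\mathcal S$. By (18), every admissible initialization satisfies
$$\chi\ge(1-\epsilon)\sup_{s\in\mathcal S}\max_{i,j}\frac{\omega_is_i}{\omega_js_j}$$
on one of the corresponding diagonal data sets with $Y=0$. So this finite list forces $1-\epsilon$ times the right side of (5). □

*Proof of Theorem 3.1.* The lower bounds are parts (a), (b) and (d) of Theorem 3.3.

The initialization $W_1=I_n$, $W_2=0$ is admissible and is stationary for $Y=0$, with $\chi=\operatorname{cond}(XX^\top)\le\kappa$. By (21), $\chi^*(\mathcal D_\kappa)\le\kappa$ for every shape.

If $N=n$ and $m\ge n-1$, take $d_i=\kappa^{-i/n}$ in (5). For $i\le j$, the ratio $d_is_i/(d_js_j)$ is at most $d_1/d_n=\kappa^{1-1/n}$. For $i>j$, it is at most $\kappa^{-1/n}\cdot\kappa$. Hence $\chi^*(\mathcal D_\kappa)\le\kappa^{1-1/n}$. □

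*Proof of Corollary 3.1.* Choose a distribution for which $\chi<\bar\chi$ with probability at least $1-\delta$. On this event,
$$1-k_{\min}\bar\eta=\frac{\chi-1}{\chi+1}<\frac{\bar\chi-1}{\bar\chi+1}.$$
The rate follows from Lemma 2.1(b), with $\eta_t=\bar\eta$ and $\gamma$ close to $k_{\min}$. In the second phase the iterates stay in an arbitrarily small neighborhood of $Z_\infty$. In the first phase they approach the GF trajectory uniformly as $\eta\to0$. The imbalance equals $D(0)$ along that trajectory and at $Z_\infty$, so its drift is arbitrarily small. □
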